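\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\DeclareMathOperator{\tr}{tr}

\title{Game representations for second order variational inequalities\\
with bilateral constraints and merely continuous data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
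We consider discounted Hamilton--Jacobi--Isaacs variational inequalities
in $\R^d$ with two ordered obstacles. The diffusion may be controlled and
degenerate. Its coefficients are only assumed continuous with linear
growth, and the payoff data bounded and continuous, so uniqueness can
fail. We prove that the largest and the smallest bounded, possibly
discontinuous, viscosity solutions are the payoffs that the two players
can guarantee in a game of control and stopping, when a player uses
piecewise constant feedback against all relaxed weak responses. Hence
this game has a value if and only if the solution is unique, which is
the case for generic bounded coefficients. When there are no controls,
every bounded continuous solution is the value of a stopping game, with
an exact saddle point, for some strong Markov solution of the martingale
problem.
\end{abstract}

\section{Introduction and preliminaries}

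This paper concerns the variational inequalities of zero sum stochastic
differential games in which both players control the state and either may
stop it. The non-degenerate theory goes back to Bensoussan and Friedman
\cite{BF}. Ghosh and Rao \cite{GR} allowed degeneracy. For Lipschitz data
and a $C^2$ diffusion matrix, they obtained a unique bounded continuous
viscosity solution as the value of an auxiliary game of
Fleming--Souganidis type \cite{FS}. In the absence of controls they showed
that it is the value of a stopping game with a saddle point, and they
conjectured a representation by the game with both controls and stopping.
Huang and Wei \cite{HW} have recently proved such a representation, even
for recursive payoffs, under Lipschitz and dissipativity conditions.
Related results on a finite horizon are in \cite{BS,PTZ,Si}. In these
viscosity treatments, the value is identified by means of a uniqueness
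or comparison theorem, which is either available or assumed.

Less is known when uniqueness is not available. Soravia \cite{So}
represented extremal solutions of some first order equations, and Jensen
and \'Swi\k{e}ch \cite{JS} studied extremal solutions of uniformly
elliptic equations. Costantini and Kurtz \cite{CK} showed, for linear
operators, that the extreme payoffs over the solutions of a martingale
problem are a subsolution and a supersolution. Sublinear generators, which
correspond to one player, are considered in \cite{PCP}.

Here we treat the degenerate two-player problem with no regularity beyond
continuity and with no comparison hypothesis. Let $U_1,U_2$ be compact
metric spaces, $U=U_1\times U_2$ and $\lambda>0$. Our assumptions are the
following.

\medskip\noindent
(A1) The functions $a:\R^d\times U\to\R^{d\times d}$ and
$b:\R^d\times U\to\R^d$ are continuous, $a$ is symmetric and non-negative
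definite, and $|a(x,u)|^{1/2}+|b(x,u)|\le C(1+|x|)$.

\medskip\noindent
(A2) The functions $r:\R^d\times U\to\R$ and $\psi_1,\psi_2:\R^d\to\R$
are bounded and continuous, and $\psi_2\le\psi_1$.

\medskip\noindent
For $u=(u_1,u_2)$ put
$L^uf=\frac12\tr(a(x,u)D^2f)+b(x,u)\cdot Df$, and let
\begin{align*}
H^+(x,p,M)&=\min_{u_1}\max_{u_2}
 \big[\tfrac12\tr(a(x,u)M)+b(x,u)\cdot p+r(x,u)\big],\\
H^-(x,p,M)&=\max_{u_2}\min_{u_1}
 \big[\tfrac12\tr(a(x,u)M)+b(x,u)\cdot p+r(x,u)\big].
\end{align*}
As in \cite{GR}, the upper and lower variational inequalities are
written as
\begin{equation}\label{VI}
\max\big\{\min\{\lambda v-H^\pm(x,Dv,D^2v),\ \lambda(v-\psi_2)\},\
\lambda(v-\psi_1)\big\}=0\quad\text{in }\R^d .
\end{equation}

Under (A1) the state equation need not have strong solutions, and its weak
solutions need not be unique. We therefore judge a feedback strategy by
its worst outcome over all relaxed responses and all weak solutions. Our
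main result, Theorem \ref{main}, says that the payoffs guaranteed in this
sense are exactly the largest and the smallest bounded viscosity solutions
of \eqref{VI}. It also says that a player loses nothing by stopping at the
first entrance into his contact set. The Isaacs condition $H^+=H^-$ is not
required. It follows that uniqueness among bounded, possibly
discontinuous, solutions is necessary as well as sufficient for this game
to have a value.

The method draws on several earlier ideas. Guaranteed payoffs and
counter-strategies come from Krasovskii and Subbotin \cite{KS}, and our
strategies are a variant of the elementary strategies of S\^{\i}rbu
\cite{Si}. Lemma \ref{perron} adapts the Perron construction of
\cite{BS,Si} to piecewise classical supersolutions. The resulting
feedbacks resemble the patchy feedbacks of \cite{AB}. The opposite bound
combines the regularization of \'Swi\k{e}ch \cite{Sw}, also used in
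\cite{GR}, with the compactness of relaxed controls \cite{ENJ}. Both bounds
involve the same subsolution, and this is why no comparison theorem is
needed.

Section 2 contains the main theorem, the uniqueness criterion and its
generic validity. In \S3 we turn to games with stopping only, and
represent every bounded continuous solution, extremal or not. Section 4
records what remains open.

\section{Viscosity solutions}

Assumptions (A1) and (A2) are in force throughout. A continuous solution
may fail to exist (Remark \ref{examples}), so we use the standard
discontinuous notion \cite{CIL}. For \eqref{VI}, with $H=H^\pm$, it reads
as follows.

\begin{definition}
A \emph{subsolution} is a bounded upper semicontinuous function
$w\le\psi_1$ such that $\lambda w(x)\le H(x,D\phi(x),D^2\phi(x))$ whenever
$\phi\in C^2$, $w-\phi$ has a local maximum at $x$, and $w(x)>\psi_2(x)$.
A \emph{supersolution} is a bounded lower semicontinuous function
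$w\ge\psi_2$ which satisfies the reverse inequality at the local minima of
$w-\phi$ where $w<\psi_1$. A bounded function $v$ is a \emph{viscosity
solution} if its upper semicontinuous envelope $v^*$ is a subsolution and
its lower semicontinuous envelope $v_*$ is a supersolution.
\end{definition}

We next set up the game. Write $\cP(K)$ for the set of probability measures
on $K$. A \emph{play} from $x$ consists of a probability space with a
right-continuous filtration, a continuous adapted process $X$ with
$X_0=x$, a progressively measurable $\cP(U)$-valued process $m$, and
stopping times $\theta,\tau\le\infty$, such that
\begin{equation}\label{mp}
f(X_t)-\int_0^t\!\!\int_U L^uf(X_s)\,m_s(du)\,ds
\end{equation}
is a martingale for all $f\in C_c^2(\R^d)$. Put
$J_t=\int_0^te^{-\lambda s}\int_Ur(X_s,u)\,m_s(du)\,ds$. Player 1
minimizes, and player 2 maximizes, the payoff
\begin{equation}\label{pay}
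R=E\big[J_{\theta\wedge\tau}
+e^{-\lambda\theta}\psi_1(X_\theta)\one_{\{\theta<\tau\}}
+e^{-\lambda\tau}\psi_2(X_\tau)\one_{\{\tau\le\theta\}}\big].
\end{equation}
Discounted terms at time $\infty$ are zero. By (A1) and the Burkholder and
Gronwall inequalities,
\begin{equation}\label{mom}
E\sup_{t\le T}|X_t|^4\le C_T(1+|x|^4),\qquad
E|X_t-X_s|^4\le C_T(1+|x|^4)|t-s|^2\quad(s,t\le T),
\end{equation}
with $C_T$ independent of the play.

Let $\cC=C([0,\infty);\R^d)$, with its uncompleted natural filtration
$(\cB_t)$. A stopping time of $(\cB_t)$ will be called a \emph{rule}. A
\emph{strategy} with action set $A$ is a sequence of rules
$0=\rho_0\le\rho_1\le\cdots\le\infty$, together with
$\cB_{\rho_k}$-measurable maps $\xi_k:\cC\to A$. The player holds the
action $\xi_k$ on $[\rho_k,\rho_{k+1})$ and stops at $\lim_k\rho_k$.

In the game $G^+$ the action sets are $A_1=U_1$ and
$A_2=C(U_1;\cP(U_2))$. Thus player 2 may react to the current control of
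player 1, as the order of the extrema in $H^+$ requires. A measure in
$\cP(U)$ \emph{agrees} with $u_1\in A_1$ if its first marginal is
$\delta_{u_1}$. It agrees with $\gamma\in A_2$ if it has the form
$\mu(du_1)\gamma(u_1)(du_2)$. In the game $G^-$ the roles are exchanged, so
$A_1=C(U_2;\cP(U_1))$ and $A_2=U_2$.

A play is \emph{consistent} with a strategy of player 1 if
$\theta=\lim_k\rho_k(X)$ and, almost surely, $m_t$ agrees with $\xi_k(X)$
for all $k$ and almost all $t\in[\rho_k(X),\rho_{k+1}(X))$. For player 2,
replace $\theta$ by $\tau$. The guaranteed payoffs in $G^\pm$ are
\[
\oV^\pm(x)=\inf_{\pi_1}\sup R,\qquad \uV^\pm(x)=\sup_{\pi_2}\inf R .
\]
Here $\pi_i$ runs over the strategies of player $i$, and the inner extremum
is over the plays from $x$ consistent with $\pi_i$. The game $G^\pm$
\emph{has a value} if $\oV^\pm=\uV^\pm$.

It is enough to study player 1. Statements about player 2 follow on
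exchanging the players and replacing $(v,r,\psi_1,\psi_2)$ by
$(-v,-r,-\psi_2,-\psi_1)$. This changes which obstacle is paid when
$\theta=\tau$, so we prove our estimates for both conventions.

Fix a sign, and write $H=H^\pm$, $A=A_1$, $B=U_2$. In $G^-$ we set
$a(x,\alpha,\beta)=\int a(x,u_1,\beta)\,\alpha(\beta)(du_1)$ for
$(\alpha,\beta)\in A\times B$, and likewise for $b$, $r$ and $L$. In both
games $A$ is Polish, and the coefficients are continuous on
$\R^d\times A\times B$ with the same bounds as before. Moreover
\begin{equation}\label{inf}
H=\inf_{\alpha\in A}H_\alpha,\qquad
H_\alpha(x,p,M):=\max_{\beta\in B}\big[\tfrac12\tr(a(x,\alpha,\beta)M)
+b(x,\alpha,\beta)\cdot p+r(x,\alpha,\beta)\big].
\end{equation}
Only the inequality $\inf_\alpha H_\alpha\le H^-$ in $G^-$ needs comment.
Let $h$ be the bracket in the definition of $H^-$. The open sets
$\{\beta:h(u_1,\beta)<H^-+\ep\}$, $u_1\in U_1$, cover $B$. A partition of
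unity subordinate to a finite subcover defines an $\alpha$ with
$H_\alpha\le H^-+\ep$ at the given $(x,p,M)$. Note also that in a
consistent play $m_t$ is determined, before $\theta$, by the current action
and by its marginal $\nu_t\in\cP(B)$.

\medskip
We first construct the largest subsolution. A \emph{patch} is a quadruple
$(z,\delta,\phi,\alpha)$, with $z\in\R^d$, $\delta>0$,
$\phi\in C^2_c(\R^d)$ and $\alpha\in A$, such that
\[
\lambda\phi\ge H_\alpha(x,D\phi,D^2\phi)\quad\text{for }|x-z|\le2\delta .
\]
Let $\cS$ be the set of continuous functions $g$ with
$\psi_2\le g\le\psi_1$ for which there is a finite list of patches such
that
\begin{itemize}
\item[(S1)] for every patch in the list, $g\le\phi$ on
$\{|x-z|\le2\delta\}$;
\item[(S2)] if $g(x)<\psi_1(x)$, then some patch in the list satisfies
$|x-z|\le\delta$ and $\phi(x)=g(x)$.
\end{itemize}

\begin{lemma}\label{perron}
There is a decreasing sequence $g_n\in\cS$ whose limit $\bar v$ is the
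largest subsolution.
\end{lemma}

\begin{proof}
The empty list shows that $\psi_1\in\cS$. Joining two lists shows that
$\cS$ is closed under minima. By Lindel\"of's theorem,
$\bar v:=\inf_{g\in\cS}g$ is therefore the limit of a decreasing sequence
$g_n\in\cS$. It is upper semicontinuous, and
$\psi_2\le\bar v\le\psi_1$.

Let $w$ be a subsolution and $g\in\cS$. Outside a compact set we have
$g=\psi_1\ge w$. So if $w\le g$ fails, then $w-g$ has a positive maximum at
some $x$, where $\psi_2(x)\le g(x)<w(x)\le\psi_1(x)$. Take the patch given
by (S2). By (S1), $w-\phi$ has a local maximum at $x$. Hence
\[
\lambda w(x)\le H_\alpha(x,D\phi(x),D^2\phi(x))\le\lambda\phi(x)
=\lambda g(x),
\]
which is absurd. Thus $w\le\bar v$.

Suppose that $\bar v$ is not a subsolution. Then there are $z$ and
$\phi\in C^2$ such that $\bar v-\phi$ has a strict local maximum, equal to
zero, at $z$, while $\phi(z)>\psi_2(z)$ and
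$\lambda\phi(z)>H(z,D\phi(z),D^2\phi(z))$. By \eqref{inf}, the last
inequality holds with some $H_\alpha$ in place of $H$. Choose first
$\delta>0$ and then $\eta>0$ so small that
\begin{gather*}
\phi-\eta\ge\psi_2\quad\text{and}\quad
\lambda(\phi-\eta)\ge H_\alpha(x,D\phi,D^2\phi)
\quad\text{for }|x-z|\le2\delta,\\
\bar v<\phi-\eta\quad\text{for }\delta\le|x-z|\le2\delta .
\end{gather*}
By compactness, some $g_n$ is less than $\phi-\eta$ on this annulus. Put
$g=g_n\wedge(\phi-\eta)$ on $\{|x-z|\le2\delta\}$ and $g=g_n$ elsewhere.
Add to the list of $g_n$ the patch $(z,\delta,\phi-\eta,\alpha)$, with
$\phi-\eta$ cut off away from the ball. This shows that $g\in\cS$. But
$g(z)<\bar v(z)$, a contradiction.
\end{proof}

The set $S=\{\bar v=\psi_1\}$ is closed. Let
$\hat\theta=\inf\{t\ge0:X_t\in S\}$.

\begin{lemma}\label{upper}
For every $n$, player 1 has a strategy which stops at $\hat\theta$ and for
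which every consistent play from any $x$ satisfies $R\le g_n(x)$, under
either convention for ties.
\end{lemma}

\begin{proof}
The closed sets $S_N=\{g_N=\psi_1\}$ decrease to $S$. Their entrance times
$\zeta_N$ therefore increase to $\hat\theta$ on every path. Put $\rho_0=0$
and $n_{-1}=n$. If $\rho_k<\hat\theta$, let $n_k$ be the least integer
$N\ge n_{k-1}$ with $X_{\rho_k}\notin S_N$. Take the first patch
$(z,\delta,\phi,\alpha)$ of $g_{n_k}$ which satisfies (S2) at $X_{\rho_k}$,
and set
\[
\xi_k=\alpha,\qquad
\rho_{k+1}=\hat\theta\wedge\inf\{t\ge\rho_k:|X_t-z|\ge2\delta\}.
\]
If $\rho_k=\hat\theta$, let $\rho_{k+1}=\rho_k$ and let $\xi_k$ be a fixed
action.

Let $N\ge n$. By induction, $n_k\le N$ as long as $\rho_k<\zeta_N$. Hence
only finitely many patches are used before $\zeta_N$, and each completed
step moves $X$ by at least the smallest of their radii $\delta$. By
continuity of the path, the $\rho_k$ cannot accumulate before $\zeta_N$.
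So $\rho_k\uparrow\hat\theta$, and the strategy stops at $\hat\theta$.

Take a consistent play and $T<\infty$. Put
$\sigma=\zeta_N\wedge\tau\wedge T$ and $\sigma_k=\rho_k\wedge\sigma$. Apply
\eqref{mp} to the function $\phi$ of the $k$th step. The patch inequality,
(S1) and (S2) give
\[
E\Big[\one_{\{\rho_k<\sigma\}}\Big(J_{\sigma_{k+1}}-J_{\sigma_k}
+e^{-\lambda\sigma_{k+1}}g_{n_k}(X_{\sigma_{k+1}})
-e^{-\lambda\sigma_k}g_{n_k}(X_{\sigma_k})\Big)\Big]\le0 .
\]
The functions $g_{n_k}$ occurring here decrease with $k$ and lie between
$g_N$ and $g_n$. Summing over $k<K$, we obtain
$E[J_{\sigma_K}+e^{-\lambda\sigma_K}g_N(X_{\sigma_K})]\le g_n(x)$. Letting
$K\to\infty$ and then $T\to\infty$ gives
\[
E\big[J_{\zeta_N\wedge\tau}
+e^{-\lambda(\zeta_N\wedge\tau)}g_N(X_{\zeta_N\wedge\tau})\big]\le g_n(x).
\]
On $\{\hat\theta\le\tau\}$ the second term equals
$e^{-\lambda\zeta_N}\psi_1(X_{\zeta_N})$, which tends to
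$e^{-\lambda\hat\theta}\psi_1(X_{\hat\theta})$. On $\{\tau<\hat\theta\}$ it
is at least $e^{-\lambda\tau}\psi_2(X_\tau)$ for large $N$. Fatou's lemma
gives the assertion when ties pay $\psi_1$, and hence also when they pay
$\psi_2$.
\end{proof}

For the opposite bound we begin with a constant action. Let $\mathcal M$ be
the set of measures $dt\,\nu_t(d\beta)$ on $[0,\infty)\times B$ with
$\nu_t\in\cP(B)$. It is compact and metrizable in the vague topology. Give
$\Omega=\cC\times\mathcal M\times[0,\infty]$ the coordinates
$(X,\nu,\tau)$ and the filtration generated by
$(X_{\cdot\wedge t},\nu|_{[0,t]},\tau\wedge t)$. Let $\cR(x,\alpha)$ be the
set of laws on $\Omega$ under which $X_0=x$ and
$f(X_t)-\int_0^t\!\int_BL^{\alpha,\beta}f(X_s)\,\nu_s(d\beta)\,ds$ is a
martingale for all $f\in C^2_c$. The martingale property can be tested with
bounded continuous functionals, so $\cR$ has closed graph. Its values are
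compact by \eqref{mom}.

Given a subsolution $w\ge\psi_2$, put
$J^\alpha_t=\int_0^te^{-\lambda s}\int_Br(X_s,\alpha,\beta)\,
\nu_s(d\beta)\,ds$ and
\begin{equation}\label{N}
N^\alpha_t=J^\alpha_{t\wedge\tau}
+e^{-\lambda(t\wedge\tau)}\psi_2(X_{t\wedge\tau})
+e^{-\lambda t}(w-\psi_2)(X_t)\one_{\{t\le\tau\}} .
\end{equation}
The first two terms are continuous on $[0,\infty]\times A\times\Omega$. The
last is a product of non-negative upper semicontinuous functions. Thus $N$
is bounded and jointly upper semicontinuous.

\begin{lemma}\label{frozen}
For every subsolution $w\ge\psi_2$ there is a Borel map
$(x,\alpha)\mapsto Q_{x,\alpha}\in\cR(x,\alpha)$ such that
$E^{Q_{x,\alpha}}N^\alpha_{\rho(X)}\ge w(x)$ for every rule $\rho$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to continuous weights.} Consider finite times
$t_1<\dots<t_l$ and continuous $\cB_{t_i}$-measurable functions
$q_i:\cC\to[0,1]$ with $q_l=1$. Put $p_i=q_i\prod_{j<i}(1-q_j)$. Let
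$\Phi(\alpha,P)$ be the infimum of $E^P\sum_ip_iN^\alpha_{t_i}$ over all
such choices. The function $\Phi$ is upper semicontinuous.

We claim that $E^PN^\alpha_\rho\ge\Phi(\alpha,P)$ for every rule $\rho$. If
$\rho$ takes only the values $t_1,\dots,t_l$, approximate
$\one_{\{\rho\le t_i\}}$ in $L^1(P)$ by functions $q_i$ as above. In
general apply this to $n\wedge2^{-n}\lceil2^n\rho\rceil$, and use upper
semicontinuity in $t$ and Fatou's lemma.

The set $\{(x,\alpha,P):P\in\cR(x,\alpha),\ \Phi(\alpha,P)\ge w(x)\}$ is
Borel and has compact sections. A Borel subset of a product of Polish
spaces with non-empty compact sections admits a Borel selector
\cite[Theorem 18.18]{Ke}. It remains to show that the section over a fixed
$(x,\alpha)$ is not empty.

\emph{Step 2: regularization.} For $0<\ep<1$ let
\[
w^\ep(z)=\max_y\Big\{w(y)-\frac{|y-z|^2}{2\ep}\Big\},
\]
and define $\psi_2^\ep\le w^\ep$ in the same way. The function $w^\ep$ is
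bounded and Lipschitz, and $w^\ep+|z|^2/(2\ep)$ is convex. Outside a Borel
null set, $w^\ep$ has a second order expansion at $z$, the maximizer is
$y(z)=z+\ep Dw^\ep(z)$, and $(Dw^\ep(z),D^2w^\ep(z))$ belongs to the
superjet of $w$ at $y(z)$ \cite[Theorem A.2, Lemma A.5]{CIL}. Put $y(z)=z$
on the null set. Then $|y(z)-z|\le2(\ep\|w\|_\infty)^{1/2}$ everywhere.

At the points of expansion in the open set
$O_\ep=\{w^\ep>\psi_2^\ep\}\cap\{|z|<1/\ep\}$ we have
$w(y(z))>\psi_2(y(z))$. Hence
\begin{equation}\label{ae}
\lambda w^\ep(z)\le\lambda w(y(z))\le
H_\alpha\big(y(z),Dw^\ep(z),D^2w^\ep(z)\big)\quad\text{a.e. in }O_\ep .
\end{equation}
Choose a Borel map $\beta:\R^d\to B$ which attains the maximum on the right
a.e. For $|z|<1/\ep$ set
\[
a_\ep(z)=a(y(z),\alpha,\beta(z))+\ep^2I,\qquad
b_\ep(z)=b(y(z),\alpha,\beta(z)),
\]
and elsewhere set $a_\ep=I$, $b_\ep=0$. These coefficients are bounded,
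Borel and uniformly elliptic. By Krylov's theorems
\cite[Theorems 2.6.1 and 2.3.4]{Kr}, the corresponding stochastic equation
has a weak solution $X^\ep$ from $x$, and this solution spends zero time in
any Lebesgue null set. Let $\tau^\ep$ be its exit time from $O_\ep$. We
claim that
\[
N^\ep_t=\int_0^{t\wedge\tau^\ep}e^{-\lambda s}
\Big[r\big(y(X^\ep_s),\alpha,\beta(X^\ep_s)\big)+\frac{d\ep}2\Big]ds
+e^{-\lambda(t\wedge\tau^\ep)}w^\ep(X^\ep_{t\wedge\tau^\ep})
\]
is a submartingale. Apply It\^o's formula to the mollifications of $w^\ep$.
They converge uniformly. Their gradients are bounded, their Hessians are at
least $-I/\ep$, and both converge a.e. to those of $w^\ep$. Fatou's lemma
therefore bounds the conditional increments of
$e^{-\lambda t}w^\ep(X^\ep_t)$, stopped at $\tau^\ep$, from below by the
conditional integrals of
$e^{-\lambda t}[\frac12\tr(a_\ep D^2w^\ep)+b_\ep\cdot Dw^\ep-\lambda
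w^\ep](X^\ep_t)$. The claim follows from \eqref{ae} and
$\frac12\ep^2\Delta w^\ep\ge-d\ep/2$. For weights as in Step 1, summation
by parts now gives
\begin{equation}\label{weights}
E\sum_ip_i(X^\ep)N^\ep_{t_i}\ge w^\ep(x)\ge w(x).
\end{equation}

\emph{Step 3: passage to the limit.} The estimates \eqref{mom} hold for
$X^\ep$ uniformly in $\ep$. By tightness and Skorokhod's representation, we
may assume that $(X^\ep,dt\,\delta_{\beta(X^\ep_t)},\tau^\ep)$ converges
a.s. in $\Omega$ along a sequence $\ep\to0$. Let $P$ be the law of the
limit. The differences between $(a_\ep,b_\ep)(z)$ and
$(a,b)(z,\alpha,\beta(z))$ tend to zero locally uniformly, so
$P\in\cR(x,\alpha)$.

Fix $t<\infty$. For small $\ep$ the path $X^\ep$ stays in $\{|z|<1/\ep\}$
up to time $t$, and then
\[
w^\ep(X^\ep_{t\wedge\tau^\ep})=\psi^\ep_2(X^\ep_{t\wedge\tau^\ep})
+(w^\ep-\psi^\ep_2)(X^\ep_t)\one_{\{t\le\tau^\ep\}} .
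\]
We have $\psi_2^\ep\to\psi_2$ locally uniformly, and
$\limsup w^\ep(z_\ep)\le w(z)$ whenever $z_\ep\to z$. The integral in
$N^\ep_t$ converges to $J^\alpha_{t\wedge\tau}$. Hence
$\limsup N^\ep_t\le N^\alpha_t$ a.s. Since the $N^\ep_t$ are uniformly
bounded, \eqref{weights} yields $\Phi(\alpha,P)\ge w(x)$.
\end{proof}

\begin{lemma}\label{lower}
Let $w\ge\psi_2$ be a subsolution. For every $x$ and every strategy of
player 1 there is a consistent play from $x$ with $R\ge w(x)$, under either
convention for ties.
\end{lemma}

\begin{proof}
We splice the laws of Lemma \ref{frozen}. Put $t_0=0$ and $X_0=x$. Suppose
that the path has been constructed up to $t_k=\rho_k(X)<\infty$. By
Galmarino's test, $\rho_k$ and $\xi_k$ do not depend on how the path
continues, and $\rho_{k+1}-t_k$ is a rule $\sigma_k$ as a function of the
continuation. Draw $(X^k,\nu^k,\tau^k)$ from $Q_{X_{t_k},\xi_k}$ and put
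\[
t_{k+1}=t_k+\sigma_k(X^k),\qquad
(X_t,\nu_t)=(X^k_{t-t_k},\nu^k_{t-t_k})\quad
\text{between $t_k$ and $t_{k+1}$}.
\]
If $t_k=\infty$, put $t_{k+1}=\infty$. The Ionescu Tulcea theorem provides
a space carrying all the pieces. Let $\theta=\lim t_k$. Let
$\tau=t_k+\tau^k$ for the first $k$ such that $t_k+\tau^k<t_{k+1}$, and
$\tau=\infty$ if there is no such $k$. Let $m_t$ be determined by $\nu_t$
and the current action.

On $\{t<t_{k+1}\}$, the history
$(X_{\cdot\wedge t},\nu|_{[0,t]},\tau\wedge t)$ is determined by the pieces
before the $k$th and by the history of the $k$th piece up to time
$(t-t_k)^+$. Optional sampling, applied to each piece, thus shows that
\eqref{mp} stopped at any $t_k$ is a martingale for the filtration of these
histories; compare \cite[\S6.1]{SV}. So \eqref{mom} holds for
$X_{\cdot\wedge t_k}$ uniformly in $k$. The drift and martingale parts of
$X_{\cdot\wedge t_k}$ then converge locally uniformly in time, and $X$
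extends continuously to $\theta$ when $\theta<\infty$. After $\theta$,
continue $(X,\nu)$ according to $Q_{X_\theta,\alpha_0}$ for a fixed action
$\alpha_0$. Passing to the right-continuous filtration preserves continuous
martingales, and we obtain a consistent play.

Define
\[
Y_k=J_{t_k\wedge\tau}+e^{-\lambda\tau}\psi_2(X_\tau)\one_{\{\tau<t_k\}}
+e^{-\lambda t_k}w(X_{t_k})\one_{\{t_k\le\tau\}} .
\]
On $\{t_k\le\tau,\ t_k<\infty\}$ we have
\[
Y_{k+1}-Y_k=e^{-\lambda t_k}
\big(N^{\xi_k}_{\sigma_k}(X^k,\nu^k,\tau^k)-w(X_{t_k})\big),
\]
and elsewhere $Y_{k+1}=Y_k$. This event depends only on the earlier pieces,
so Lemma \ref{frozen} gives $EY_k\ge w(x)$ for all $k$. By construction
either $\tau<\theta$ or $\tau=\infty$, so no tie occurs at a finite time.
Using $w\le\psi_1$ and letting $k\to\infty$, we get $R\ge w(x)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
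Assume {\rm(A1)} and {\rm(A2)}, and fix either sign.
\begin{itemize}
\item[\rm(i)] $\oV^\pm$ is the largest subsolution of \eqref{VI}, and
$\uV^\pm$ is the smallest supersolution.
\item[\rm(ii)] Both are viscosity solutions, and every bounded viscosity
solution $v$ satisfies $\uV^\pm\le v\le\oV^\pm$.
\item[\rm(iii)] Player 1 has a sequence of strategies, independent of $x$
and all stopping at the first entrance into the closed set
$\{\oV^\pm=\psi_1\}$, whose guaranteed payoffs tend to $\oV^\pm(x)$ for
every $x$. The convergence is locally uniform if $\oV^\pm$ is continuous.
The same holds for player 2, with $\uV^\pm$ and $\{\uV^\pm=\psi_2\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{upper} gives $\oV^\pm\le\lim g_n=\bar v$. Lemma \ref{lower} with
$w=\bar v$ gives $\oV^\pm\ge\bar v$. This proves (i) and (iii) for player
1, the locally uniform convergence being Dini's theorem. The statements for
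player 2 follow by symmetry.

If the lower envelope of a subsolution is not a supersolution, then the
subsolution can be modified in a small ball into a subsolution which is
somewhere strictly larger \cite[Lemma 4.4]{CIL}. This requires only that
the equation be continuous and proper. By (i), $(\oV^\pm)_*$ is therefore a
supersolution, so $\oV^\pm$ is a solution. By symmetry so is $\uV^\pm$. For
any bounded solution $v$, (i) gives $\uV^\pm\le v_*\le v^*\le\oV^\pm$.
\end{proof}

\begin{corollary}\label{equiv}
Assume {\rm(A1)} and {\rm(A2)}. For either sign the following are
equivalent.
\begin{itemize}
\item[\rm(a)] The game $G^\pm$ has a value.
\item[\rm(b)] Every subsolution of \eqref{VI} lies below every
supersolution.
\item[\rm(c)] Equation \eqref{VI} has exactly one bounded, possibly
discontinuous, viscosity solution.
\end{itemize}
In this case the solution $v$ is continuous and equals the value. Given
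$\ep>0$ and a compact set $K$, the players then have strategies which stop
on entering $\{v=\psi_1\}$ and $\{v=\psi_2\}$, and which guarantee
$R\le v(x)+\ep$ and $R\ge v(x)-\ep$ respectively, for all $x\in K$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}(i) and (ii), each condition says that
$\oV^\pm=\uV^\pm$. This function is then both upper and lower
semicontinuous, and Theorem \ref{main}(iii) gives the strategies.
\end{proof}

If $H^+=H^-$, Theorem \ref{main}(i) shows that $\oV^+=\oV^-$ and
$\uV^+=\uV^-$. Both extremal solutions are then guaranteed payoffs for the
ordinary action sets $U_1$ and $U_2$.

\begin{remark}\label{lip}
Condition (b) holds if $a^{1/2}$ and $b$ are locally Lipschitz in $x$,
uniformly in $u$. Indeed, by (A1) the function
$\Lambda=C_0+\log(1+|x|^2)$ satisfies $L^u\Lambda\le\lambda\Lambda$ for
large $C_0$. If $w$ is a subsolution, then $w-\ep\Lambda$ satisfies the
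subsolution inequalities, and lies below a given supersolution outside a
ball. Inside the ball the standard comparison theorem for Lipschitz
coefficients applies \cite[Theorem 3.3, Example 3.6]{CIL}. Now let
$\ep\to0$. In particular, under the hypotheses of \cite{GR} the games
$G^\pm$ have values, and these are the solutions constructed there.
\end{remark}

Let $\mathcal D$ be the complete metric space of bounded pairs $(a,b)$
satisfying (A1), with the supremum distance.

\begin{corollary}\label{generic}
There is a dense $G_\delta$ subset of $\mathcal D$ on which the conditions
of Corollary \ref{equiv} hold simultaneously for both signs, all
$\lambda>0$ and all $r,\psi_1,\psi_2$ satisfying {\rm(A2)}.
\end{corollary}

\begin{proof}
First fix the sign and $(\lambda,r,\psi_1,\psi_2)$. The set of $(a,b)$ for
which $\max_{|x|\le n}(\oV-\uV)<1/n$ is open. To see this, let
$(a_k,b_k)\to(a,b)$. The upper relaxed limit of the corresponding functions
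$\oV_k$ is a subsolution \cite[\S6]{CIL}, so it is at most $\oV$. Likewise
the lower relaxed limit of $\uV_k$ is at least $\uV$.

The set is also dense. By Remark \ref{lip} it contains all pairs
$\big(\delta I+\sum_j\chi_j(x)a(x_j,u),\ \sum_j\chi_j(x)b(x_j,u)\big)$,
where $\delta>0$, $(\chi_j)$ is a smooth locally finite partition of unity
and $x_j\in\operatorname{supp}\chi_j$.

Choose a countable family of data $(\lambda,r,\psi_1,\psi_2)$ such that
every admissible datum is a uniformly bounded, locally uniform limit of its
members. Intersect the above open sets over $n$, both signs and this
family, and apply Baire's theorem. Plays and strategies do not depend on
these data. By \eqref{mom} and discounting, the payoffs converge along such
limits uniformly over all plays from a given point. The equality
$\oV=\uV$ therefore extends to all data.
\end{proof}

\section{Application to stochastic games}

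We now suppose that $a$, $b$ and $r$ do not depend on the controls, so that
the players only choose when to stop. We write $L$ for $L^u$. Theorem
\ref{main} describes the two extremal solutions. Our aim here is to give a
probabilistic meaning to every continuous solution between them.

Let $\Pi(x)$ be the compact convex set of laws on $\cC$ which solve the
martingale problem for $L$ from $x$. By a \emph{diffusion with generator
$L$} we mean a Borel family $P_x\in\Pi(x)$ with the strong Markov property:
for every bounded rule $\rho$, the conditional law of $X_{\rho+\cdot}$ given
$\cB_\rho$ is $P_{X_\rho}$. For stopping times $\theta,\tau$ of
$(\cB_{t+})$, let $R_x(\theta,\tau)$ be the payoff \eqref{pay} under $P_x$.

We use Krylov's selection theorem in the following form. Let
$x\mapsto\Pi'(x)\subset\Pi(x)$ have closed graph and non-empty convex
values. Suppose that for every $P\in\Pi'(x)$ and every bounded rule $\rho$:
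\begin{itemize}
\item[(K1)] the conditional law of $X_{\rho+\cdot}$ given $\cB_\rho$
belongs to $\Pi'(X_\rho)$, $P$-a.s.;
\item[(K2)] following $P$ up to $\rho$, and then a $\cB_\rho$-measurable
kernel with values in $\Pi'(X_\rho)$, gives a law in $\Pi'(x)$.
\end{itemize}
Then there is a diffusion with $P_x\in\Pi'(x)$ for all $x$. These are the
only properties used in the proof in \cite[\S12.2]{SV}. There one maximizes
in turn countably many functionals $E\int_0^\infty e^{-qt}f(X_t)\,dt$,
which preserves compactness, measurability, (K1) and (K2), until a single
law is left for each $x$.

\begin{theorem}\label{all}
Assume {\rm(A1)} and {\rm(A2)}, with $a,b,r$ independent of the controls.
Let $v$ be bounded and continuous, and let $\hat\theta$ and $\hat\tau$ be
the first entrance times into $\{v=\psi_1\}$ and $\{v=\psi_2\}$. Then $v$
is a viscosity solution of \eqref{VI} if and only if there is a diffusion
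with generator $L$ such that
\begin{equation}\label{saddle}
R_x(\hat\theta,\tau)\le v(x)\le R_x(\theta,\hat\tau)
\quad\text{for all }x,\ \theta,\ \tau .
\end{equation}
For this diffusion the stopping game thus has the value $v$ and the saddle
point $(\hat\theta,\hat\tau)$.
\end{theorem}

\begin{proof}
Put $Z_t=\int_0^te^{-\lambda s}r(X_s)\,ds+e^{-\lambda t}v(X_t)$. This
process is bounded and continuous, and
\begin{equation}\label{shift}
Z_{s+t}-Z_s=e^{-\lambda s}(Z_t-Z_0)(X_{s+\cdot}).
\end{equation}

Suppose first that \eqref{saddle} holds. The choices $\tau=0$ and
$\theta=0$ give $\psi_2\le v\le\psi_1$. Let $\phi\in C^2$ touch $v$ from
above at a point $x$ with $v(x)>\psi_2(x)$. Take a ball about $x$ on whose
closure $\psi_2<v\le\phi$, and let $\rho$ be the minimum of $h>0$ and the
exit time from this ball. Let $\theta$ be the first entrance into
$\{v=\psi_1\}$ at or after $\rho$. Since $R_y(\hat\theta,\hat\tau)=v(y)$
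for all $y$, the strong Markov property gives
\[
v(x)\le R_x(\theta,\hat\tau)=E_xZ_\rho\le
v(x)+E_x\int_0^\rho e^{-\lambda s}(L\phi-\lambda\phi+r)(X_s)\,ds .
\]
Subtract $v(x)$, divide by $h$ and let $h\to0$. This shows that $v$ is a
subsolution. The supersolution property is symmetric.

Conversely, let $v$ be a solution. We construct the diffusion in three
steps.

\emph{Step 1: a closed set of laws.} For $i=1,2$ and $s,\delta\ge0$ let
\[
T^i_{s,\delta}=\inf\{t\ge s:|v-\psi_i|(X_t)\le\delta\}.
\]
Let $\Pi'(x)$ be the set of $P\in\Pi(x)$ such that
\begin{equation}\label{loc}
(-1)^iE^P\big[\Xi\,(Z_{t\wedge T^i_{s,\delta}}-Z_s)\big]\ge0
\end{equation}
for $\delta=0$, $i=1,2$, all $s\le t$ and all $\cB_s$-measurable
$\Xi:\cC\to[0,1]$. This set is convex. By optional stopping its elements
satisfy \eqref{loc} for all $\delta\ge0$.

Suppose that $P_n\in\Pi(x_n)$, $x_n\to x$ and $P_n\to P$. Suppose also that
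for every $\delta>0$ the left side of \eqref{loc} under $P_n$ has a
non-negative lower limit. We claim that $P\in\Pi'(x)$. The process
$\delta\mapsto t\wedge T^i_{s,\delta}$ is monotone, so it has at most
countably many fixed discontinuities under $P$. For any other $\delta>0$,
the functional $t\wedge T^i_{s,\delta}$ is $P$-a.s. continuous on $\cC$.
Thus \eqref{loc} holds under $P$ for such $\delta$ and continuous $\Xi$.
Now let $\delta\downarrow0$, so that
$T^i_{s,\delta}\uparrow T^i_{s,0}$, and approximate a general $\Xi$ in
$L^1(P)$. This proves the claim. In particular $\Pi'$ has closed graph.

\emph{Step 2: $\Pi'(x)$ is not empty.} For small $\ep>0$ consider the rule
\[
\rho=\inf\Big\{t\ge0:\ t+|v(X_t)-v(X_0)|
+\sum_{i=1}^2|\psi_i(X_t)-\psi_i(X_0)|\ge\ep\Big\}.
\]
The oscillation of $Z$ on $[0,\rho]$ is at most $C\ep$, with $C$ depending
only on $\lambda,\|r\|_\infty,\|v\|_\infty$. Apply Lemma \ref{frozen} with
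$w=v$ and any fixed action, and let $P^{(2)}_y\in\Pi(y)$ be the law of $X$
under the resulting measure from $y$. By \eqref{N},
\[
N_\rho=Z_\rho\ \text{ on }\{\rho\le\tau\},\qquad
N_\rho=Z_\tau-e^{-\lambda\tau}(v-\psi_2)(X_\tau)\ \text{ on }\{\tau<\rho\}.
\]
Take $\ep$ so small that $e^{-\lambda\ep}(\sqrt\ep-\ep)\ge C\ep$. If
$(v-\psi_2)(y)\ge\sqrt\ep$, then $N_\rho\le Z_\rho$, and so
$EZ_\rho\ge v(y)$ under $P^{(2)}_y$. By symmetry there is a Borel family
$P^{(1)}_y\in\Pi(y)$ under which $EZ_\rho\le v(y)$ if
$(\psi_1-v)(y)\ge\sqrt\ep$. Where both conditions on $y$ hold, a convex
combination of the two laws gives $EZ_\rho=v(y)$. We thus obtain a Borel
family $P^\ep_y\in\Pi(y)$ such that, for $i=1,2$,
\begin{equation}\label{step}
(-1)^iE^{P^\ep_y}[Z_\rho-Z_0]\ge0\quad
\text{whenever }|v-\psi_i|(y)\ge\sqrt\ep .
\end{equation}

Let $\rho_0=0$ and $\rho_{k+1}=\rho_k+\rho(X_{\rho_k+\cdot})$. These times
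tend to infinity on every continuous path. Starting from $x$ and splicing
the laws $P^\ep_y$ at the times $\rho_k$, we get a law $P^\ep\in\Pi(x)$.
Let $\delta\ge\sqrt\ep$ and $T=t\wedge T^i_{s,\delta}$. The series
\[
\sum_k\one_{\{s\le\rho_k<T\}}(Z_{\rho_{k+1}}-Z_{\rho_k})
\]
has uniformly bounded partial sums, and differs from $Z_T-Z_s$ by at most
$2C\ep$. The variable $\Xi\one_{\{s\le\rho_k<T\}}$ is
$\cB_{\rho_k}$-measurable and vanishes unless
$|v-\psi_i|(X_{\rho_k})>\delta$. By \eqref{shift} and \eqref{step}, the
left side of \eqref{loc} under $P^\ep$ is therefore at least $-2C\ep$. By
Step 1, any limit point of $P^\ep$ as $\ep\to0$ belongs to $\Pi'(x)$.

\emph{Step 3: selection.} Call bounded rules $\sigma\le\sigma'$ an
\emph{$i$-pair} if $v(X_t)\ne\psi_i(X_t)$ for $\sigma\le t<\sigma'$. A law
$P\in\Pi(x)$ belongs to $\Pi'(x)$ if and only if
\begin{equation}\label{pairs}
(-1)^iE^P[Z_{\sigma'}-Z_\sigma]\ge0\quad\text{for all $i$-pairs, }i=1,2.
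\end{equation}
Indeed, \eqref{pairs} gives \eqref{loc} for $\Xi=\one_\Gamma$ if we take
$\sigma=s$, with $\sigma'=t\wedge T^i_{s,0}$ on $\Gamma$ and $\sigma'=s$
elsewhere. For the converse let $\sigma_n=2^{-n}\lceil2^n\sigma\rceil$. On
$\{\sigma_n=s<\sigma'\}$ we have $\sigma'\le T^i_{s,0}$. Optional sampling
gives
$(-1)^iE[\one_{\{\sigma_n<\sigma'\}}(Z_{\sigma'}-Z_{\sigma_n})]\ge0$, and
we let $n\to\infty$. This argument also shows that it suffices to check
\eqref{loc} for dyadic $s,t$ and for $\Gamma$ in a countable algebra
generating $\cB_s$.

Let $\rho$ now be any bounded rule. Shift one of these countably many
$i$-pairs by $\rho$, and replace $\sigma'$ by $\sigma$ outside an arbitrary
event of $\cB_\rho$. The result is again an $i$-pair, so \eqref{pairs} and
\eqref{shift} give (K1). For (K2), write
\[
Z_{\sigma'}-Z_\sigma=(Z_{\sigma'\wedge\rho}-Z_{\sigma\wedge\rho})
+(Z_{\sigma'\vee\rho}-Z_{\sigma\vee\rho}).
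\]
The first term comes from an $i$-pair and is $\cB_\rho$-measurable. Given
the path up to $\rho$, the second comes from an $i$-pair for the continuation.
Both expectations have the required sign. The martingale problem itself is
stable under both operations \cite[\S6.1]{SV}.

Hence there is a diffusion with $P_x\in\Pi'(x)$. Under $P_x$, the process
$Z_{\cdot\wedge\hat\theta}$ is a bounded continuous supermartingale and
$Z_{\cdot\wedge\hat\tau}$ is a bounded continuous submartingale. Since
$\psi_2\le v\le\psi_1$, optional sampling gives
\[
R_x(\hat\theta,\tau)\le E_xZ_{\hat\theta\wedge\tau}\le v(x)
\le E_xZ_{\theta\wedge\hat\tau}\le R_x(\theta,\hat\tau).\qedhere
\]
\end{proof}

\begin{remark}\label{examples}
Under (A1) and (A2) there may be many continuous solutions, or none. Let
$d=\lambda=1$ and $\psi_1=-\psi_2=3$.

First take $b=0$, $a(x)=8(\sqrt{|x|}+|x|)$ and
$r=1-e^{-|x|}+\frac12ae^{-|x|}$. For $0\le c\le1$ the function
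\[
v_c(x)=1-e^{-|x|}+c\,(1+\sqrt{|x|})\,e^{-\sqrt{|x|}}
\]
satisfies $v_c-\frac12av_c''=r$ for $x\ne0$. At the origin it has a convex
corner, so no test function touches it from above. The supersolution
inequality there reads $c\ge0$. All the $v_c$ are therefore solutions, and
by Theorem \ref{all} each is the value of the game for its own diffusion.

Next take $a=0$, $b(x)=\operatorname{sgn}(x)\sqrt{|x|}$ and $r=\tanh x$.
Neither player gains by stopping, and the trajectory from $x\ne0$ is
unique. By Theorem \ref{main}, every bounded solution equals
$\int_0^\infty e^{-t}\tanh X_t\,dt$ for $x\ne0$. Its one-sided limits at
the origin are $\pm\int_0^\infty e^{-t}\tanh(t^2/4)\,dt$, so it is not
continuous.
\end{remark}

\begin{remark}
For Lipschitz drift and volatility, $\Pi(x)$ is a singleton and comparison
holds. Corollary \ref{equiv} and Theorem \ref{all} then reduce to
\cite[Theorem 3.1]{GR}. Stettner \cite{St} and Ekstr\"om and Peskir
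\cite{EP} obtain values and saddle points for a given Markov process.
Bayraktar and S\^{\i}rbu \cite{BS} identify the value with a viscosity
solution when comparison holds. Theorem \ref{all} starts instead from an
arbitrary continuous solution and constructs the process. It is similar in
spirit to Jensen's theorem \cite{Je} that viscosity solutions of linear
uniformly elliptic equations are limits of solutions of smooth equations.
\end{remark}

\section{Conclusions}

Under (A1) and (A2) alone, the extremal bounded viscosity solutions of the
bilateral Isaacs inequalities are the guaranteed payoffs of a game of
control and stopping. Uniqueness of bounded, possibly discontinuous,
solutions, the comparison principle, and the existence of a value for this
game are therefore equivalent. Without controls, the bounded continuous
solutions are characterized by the saddle point property \eqref{saddle}.

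Some questions are not settled here. When controls are present, our
strategies stop exactly on the contact sets but are only $\ep$-optimal, and
we have not represented the solutions lying strictly between $\uV^\pm$ and
$\oV^\pm$. The proof of Lemma \ref{frozen} needs relaxed responses. It also
uses the linear form of the payoff, so the recursive payoffs of \cite{HW}
are not covered.

\end{document}
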